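# The Second Peak Is Unavoidable: On the Limits of Transfer Learning from Interpolating Source Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a linear regression model is transferred to a related task, the target error can peak twice: at the interpolation threshold of the target, and at that of the source. We ask how far the second peak can be lowered by optimizing both the source interpolator and the target method. Let the source have $k$ more free parameters than examples, in dimension $d$. For a broad class of smooth feature distributions, we prove that the entire set of interpolating solutions carries only $O(k+1)$ nats about the true parameters. Hence no target method gains more than $O((k+1)/d)$ over ridge regression from any minimum-penalty interpolator. For arbitrary interpolators stored with $b$ bits per weight, and $k\ge1$, the optimal gain has order $\min\{1,k(b+\log(d/k))/d\}$. Smoothness cannot be dropped from the first result: with $\pm1$ features and a constant number of extra parameters, the exact minimum-norm interpolator is asymptotically as useful as the whole source sample.

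## 1. Introduction

A pretrained model is usually passed on as a list of weights, without the data that produced it. A new task can gain only what these weights retain. This restriction is of particular interest for models that interpolate noisy data, whose test error peaks when the numbers of parameters and examples agree [2, 9].

Dar and Baraniuk [4] analyzed a target regression that freezes some coordinates of a minimum-norm source solution. They found a peak at each task's interpolation threshold. The target can remove its own peak by regularizing, but the other peak is inherited. Their ridge experiments regularize the source as well, which gives up interpolation.

There are two ways to try to remove the inherited peak while keeping an interpolating source. The target could process the weights more cleverly, or the source could choose a better interpolator. Known lower bounds on the error of interpolators exclude neither, because an inaccurate estimate can still be informative. Indeed, anyone who knows the source inputs can recover every source label from any interpolator.

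In this paper we optimize over both choices. We measure the *gain* from transfer as the reduction in target error relative to optimally tuned ridge regression. Let $k$ be the number of free source parameters minus the number of source examples. For related tasks in the proportional regime defined below, the results are as follows.

| What the target receives | Best possible gain |
|---|---|
| The whole source sample | $\Theta(1)$ |
| An exact interpolator chosen using only the solution set | $O((k+1)/d)$, attained for Gaussian features |
| Any interpolator, stored with $b$ bits per weight ($k\ge1$) | $\Theta(\min\{1,k(b+\log(d/k))/d\})$ |

The underlying bounds are non-asymptotic. They allow dependent and heavy-tailed features, including any distribution with finite second moments smoothed by Gaussian noise.

### 1.1. Related Work

The closest work is by Dar, LeJeune and Baraniuk [5]. They showed that the inherited peak survives optimally tuned regularization toward the source weights, and they derived the best linear target estimator. Boharon and Dar [3] studied several pretrained models and their debiasing. These papers analyze minimum $\ell_2$-norm sources and linear target methods. The minimax bounds in [13, 14] cover all target methods, but they give the learner the source sample and so do not detect this peak.

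Muthukumar et al. [15], Holzmüller [10], Ghosh and Belkin [6], and Zhu and Lu [21] bound the error of interpolators from below. Their bounds concern predictions made with the interpolator itself, whereas ours survive arbitrary processing of the weights. Ngampruetikorn and Schwab [16] study the information in regression weights for a known design, where least squares loses none. Saha et al. [19] study quantized linear models without an interpolation constraint.

We borrow several ideas. Lemma A.1 extends Holzmüller's Schur complement argument. Pairing opposite deformations to cancel first-order terms is familiar from statistical mechanics [18]. The passage from Fisher information to mutual information follows [1]. Our construction adapts coding for constrained memories [12], and hiding information in model weights was demonstrated in [20].

### 1.2. Paper Organization

Section 2 defines the problem. Section 3 gives the lower bounds on the target error, and Section 4 gives matching constructions. Section 5 treats discrete features, and Section 6 concludes. The appendices contain the proofs.

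## 2. Transfer Learning from an Interpolator: Problem Definition

### 2.1. Source Task: Data Model and Interpolating Methods

We follow the notation of [4]. The source has $\tilde n$ independent examples from
$$v=z^T\theta+\xi,\qquad \theta\in\mathbb R^d,\qquad \xi\sim\mathcal N(0,\sigma_\xi^2),$$
where $\sigma_\xi>0$ and $\xi$ is independent of $z$. It uses a fixed set $\mathcal S$ of $\tilde p=\tilde n+k$ features, with $k\ge0$. Its sample consists of the $\tilde n\times\tilde p$ input matrix $Z_{\mathcal S}$ and the response vector $\mathbf v$.

**Assumption 2.1.** The omitted features $z_{\mathcal S^c}$, if any, are standard Gaussian and independent of $z_{\mathcal S}$. The used features are $z_{\mathcal S}=\Lambda w$, where $\Lambda$ is invertible, $\|\Lambda\|\le1$ and $\mathbb E[ww^T]\preceq I$. The vector $w$ has a positive density $f$ such that, for some $L\ge1$,
$$f(w+h)f(w-h)\ge e^{-L\|h\|^2}f(w)^2\qquad\text{for all }w,h.\tag{2.1}$$

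Centered Gaussian features with any nonsingular covariance $\preceq I$ satisfy this with $L=1$. In particular, the model of [4] is included. So is $w=\sqrt{1-1/L}\,w_0+g/\sqrt L$, where $w_0$ is *any* random vector with $\mathbb E[w_0w_0^T]\preceq I$ and $g$ is an independent standard Gaussian. Indeed, each Gaussian component satisfies (2.1), and Cauchy–Schwarz shows that mixtures preserve it. Assumption 2.1 is in force except in Section 5.

The *solution set*
$$\mathcal A=\{r\in\mathbb R^{\tilde p}:Z_{\mathcal S}r=\mathbf v\}$$
is almost surely an affine subspace of dimension $k$.

**Definition 2.2.** An *interpolating method* is a measurable, possibly randomized, map from $(Z_{\mathcal S},\mathbf v)$ to a point $\hat\theta\in\mathcal A$. It is *set-based* if it depends on the sample only through $\mathcal A$.

Minimizing any fixed penalty over $\mathcal A$, convex or not, is set-based. This covers the minimum $\ell_2$-norm and $\ell_1$-norm solutions of [4]. It also covers the interpolating limits of gradient and mirror descent from a fixed initialization [8].

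**Definition 2.3.** A *$b$-bit format* fixes $T=2^b-1\ge1$ distinct thresholds for each coordinate. The *checkpoint* of $\hat\theta$ records, for each $j$, how many of these thresholds are at most $\hat\theta_j$.

Rounding to a fixed grid, uniform or not, has this form.

### 2.2. Target Task: Data Model and the Gain from Transfer

The target sample $\mathcal D=(X,\mathbf y)$ has $n$ examples from $y=x^T\beta+\epsilon$, with $x\sim\mathcal N(0,I_d)$, $\epsilon\sim\mathcal N(0,\sigma_\epsilon^2)$ and $\sigma_\epsilon>0$. We use the task relation of [4] and the prior of [5]:
$$\theta=H\beta+\eta,\qquad \eta\sim\mathcal N(0,\sigma_\eta^2I_d),\qquad \beta\sim\mathcal N\big(0,\tfrac{\omega^2}{d}I_d\big).$$
The inputs, the noises and $\beta$ are independent. The matrix $H$ is arbitrary, and both learners may know it and all the distributions. Put
$$\tau^2=\|\operatorname{Cov}\theta\|,\qquad \rho=\tilde p\tau^2/\sigma_\xi^2 .$$

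Without transfer, the optimal estimate is the ridge solution $\hat\beta_{\rm ridge}=\mathbb E[\beta\mid\mathcal D]$, with penalty $\lambda=d\sigma_\epsilon^2/\omega^2$. Suppose that the target also receives an object $M$ computed from the source sample. The largest reduction in test error available to any target method is
$$G(M)=\mathbb E\|\beta-\hat\beta_{\rm ridge}\|^2-\mathbb E\big\|\beta-\mathbb E[\beta\mid\mathcal D,M]\big\|^2 .$$
An upper bound on $G$ is thus a lower bound on the error of freezing, fine tuning and every other use of $M$.

Two numbers in $[0,1]$ describe the room for transfer:
$$\chi=\frac{\mathbb E\|\beta-\hat\beta_{\rm ridge}\|^2}{\omega^2},\qquad \alpha=\frac{\mathbb E\|\nu\|^2}{\omega^2},\quad\text{where }\nu=\mathbb E[\beta\mid Z_{\mathcal S},\mathbf v].$$
The target sample leaves a fraction $\chi$ of the variance of $\beta$ unexplained, and the source sample explains a fraction $\alpha$.

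In the *proportional regime*, $d\to\infty$ while $\omega,\sigma_\xi,\sigma_\epsilon,d\sigma_\eta^2$ and $L$ are fixed. In addition, $\|H\|$, $n/d$ and $d/\tilde n$ are bounded, and $k\le\tilde n$. Then $\rho$ is bounded and $\chi$ is bounded away from zero.

The *reference model* is the proportional regime with $H=I$ and standard Gaussian features. There $\alpha$ is also bounded away from zero. Appendix B.1 verifies these facts and shows that
$$G(Z_{\mathcal S},\mathbf v)\ge\chi^2\alpha\omega^2.\tag{2.2}$$

## 3. The Inherited Peak for All Interpolating Sources

### 3.1. The Information in the Solution Set

Let $P_\theta$ denote the law of $\mathcal A$ for a fixed $\theta$.

**Theorem 3.1.** Let $h$ be supported on $\mathcal S$, and put $s^2=\sigma_\xi^2+\|\theta_{\mathcal S^c}\|^2$ and $\gamma=\|h\|^2/s^2$. Then
$$\operatorname{KL}(P_{\theta+h}\,\|\,P_\theta)\le20\,(k+1)\,\gamma\,(L+\gamma).$$

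The proof is in Appendix A.2. For isotropic features, the divergence between the laws of the whole sample is $\tilde n\gamma/2$. Passing to the solution set therefore replaces $\tilde n$ by $O(k+1)$, however many examples were used.

For Gaussian features, a bound of this kind follows from the classical multivariate $t$ law of least squares. For general features no such formula is available, and we argue by deformation. One can translate $\mathcal A$ by $h$ by altering the labels. One can also do it mainly through the *inputs*, with a rank-one perturbation of size at most $\|Z_{\mathcal S}h\|/\operatorname{dist}(\theta_{\mathcal S},\mathcal A)$. Near the threshold every interpolator is far from $\theta_{\mathcal S}$, so this perturbation is hard to detect.

Theorem 3.1 uses no prior, so it also applies to sparse parameters. For example, let $\tilde p=d$ and $\theta=\sigma_\xi e_j$ with $j$ uniform. By Fano's inequality, no processing of the minimum $\ell_1$-norm interpolator finds $j$ with probability $1/2$ unless $k+1\gtrsim(\log d)/L$.

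### 3.2. Lower Bounds for All Target Methods

For a $b$-bit format, define
$$N=\sum_{j=0}^k\binom{\tilde p}{j}T^j .$$
The standard binomial estimates give
$$(\tilde pT/k)^k\le N\le(e\tilde pT/k)^k\qquad(k\ge1).\tag{3.1}$$

**Theorem 3.2.** The solution set satisfies $I(\theta;\mathcal A)\le\frac{41}{2}L\rho(k+1)$. Moreover:

1. Every set-based method, at infinite precision, satisfies
$$G(\hat\theta)\le G(\mathcal A)\le41L\rho\,\omega^2\,\frac{k+1}{d}.$$
2. The $b$-bit checkpoint $M$ of every interpolating method satisfies
$$G(M)\le\frac{\omega^2}{d}\Big(41L\rho\,(k+1)+2\log N\Big).$$

The proof is in Appendix A.3. Combining the theorem with (3.1) gives the following.

**Corollary 3.3.** In the proportional regime, the gain at $\tilde p=\tilde n$ is $O(1/d)$. If $k=o(d)$, every set-based method has gain $o(1)$. If also $kb=o(d)$, so does the $b$-bit checkpoint of every interpolating method.

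This holds even when the two tasks are identical. In the reference model it describes a true peak. Least squares with $\lfloor\tilde n/2\rfloor$ features has gain of order one (Appendix B.1), and so does the minimum $\ell_2$-norm solution with $k$ of order $d$ (Proposition 4.1).

## 4. How Much Can an Interpolating Source Transfer?

### 4.1. Set-Based Methods

Among set-based methods, the choice made in [4] is optimal up to a constant factor.

**Proposition 4.1.** In the reference model, $G(Z_{\mathcal S}^+\mathbf v)\ge c(k+1)/d$ for all $0\le k\le\tilde n$, where $c>0$ does not depend on $k$ or $d$.

For $k\ge2$, this is the order suggested by the second-moment calculations in [4, 5]. Appendix B.2 gives a short proof that also covers $k=0,1$, where those moments are infinite.

### 4.2. Arbitrary Interpolating Methods

A general method can use its choice of a point in $\mathcal A$ to send a message. This accounts for the term $\log N$, in every format.

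**Theorem 4.2.** Let $m_N$ be the expected maximum of $N$ independent standard Gaussians. For every $b$-bit format, there is an interpolating method whose checkpoint satisfies
$$G(M)\ge\frac{\omega^2\chi^2\alpha^3}{1+2/d}\cdot\frac{m_N^2}{d+m_N^2}.$$

Fix a format, and let $G_b$ be the supremum of $G(M)$ over all interpolating methods.

**Corollary 4.3.** In the proportional regime, suppose that $k\ge1$ and that $\alpha$ is bounded away from zero. Then, uniformly in $k$, $b$ and the format,
$$G_b\asymp\min\left\{1,\ \frac{k\,(b+\log(d/k))}{d}\right\}.$$
Moreover, the coefficient $2$ of $\log N$ in Theorem 3.2 cannot be reduced, even if $41$ is replaced by a larger constant.

Both proofs are in Appendix B.3. For $b\le d$, the corollary shows that a gain of order one is possible exactly when $k\gtrsim d/b$. Set-based methods need $k\gtrsim d$. Optimizing the interpolator can thus narrow the peak by a factor of order $b$, and no more.

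## 5. Discrete Features: An Interpolator That Loses Nothing

The asymptotic test error of the minimum $\ell_2$-norm solution is the same for Gaussian and $\pm1$ features [9]. Its value for transfer is very different.

**Theorem 5.1.** Let $z_{\mathcal S}$ be uniform on $\{\pm1\}^{\tilde p}$, with the rest of the model unchanged. There is an absolute constant $k_0$ such that, uniformly in $k\ge k_0$,
$$G(Z_{\mathcal S}^+\mathbf v)\ge G(Z_{\mathcal S},\mathbf v)-o(1)\,\omega^2\qquad\text{as }\tilde p\to\infty.$$

Appendix C proves this by reconstructing the source sample from the weights. Take $H=I$ and $k=k_0$ in the proportional regime. The gain is then of order one. After any fixed amount of Gaussian smoothing of the features, Theorem 3.2 reduces it to $O(1/d)$.

Thus (2.1) cannot be replaced by independence and moment conditions. The example also shows that our bounds do not follow from the large error of interpolators alone.

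## 6. Conclusions

For smooth features, the inherited peak found in [4] reflects a loss of information that no target method can repair. A source that must interpolate can narrow the peak only by encoding information in its $k$ spare dimensions, and we have determined the order of the resulting gain.

The bounds concern exact interpolation followed by rounding, so they do not restrict a regularized source. The construction in Theorem 4.2 uses exhaustive search, and Theorem 5.1 uses exact real weights. We leave open whether a bound like Theorem 3.2(2) holds for $\pm1$ features.

## Appendix A. Proofs for Section 3

### A.1. An Auxiliary Result on the Distance to the Solution Set

**Lemma A.1.** Let $Z$ be an $m\times p$ matrix, $4\le m\le p$, with independent rows whose second moment matrices are $\preceq I$. Suppose that $Z$ has rank $m$ almost surely, and let $\zeta\sim\mathcal N(0,s^2I_m)$ be independent of $Z$. Then
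$$\mathbb E\frac{s^2}{\|Z^+\zeta\|^2}\le24^{1/4}\,\frac{p-m+5/2}{m-3}.$$

*Proof.* Take $s=1$ and put $K=ZZ^T$. Let $E_4$ be the sum of the $4\times4$ principal minors of $K^{-1}$. Since $\|Z^+\zeta\|^2=\zeta^TK^{-1}\zeta$, the identity $1/a=\int_0^\infty e^{-ta}\,dt$ gives
$$\mathbb E\big[\|Z^+\zeta\|^{-2}\mid Z\big]=\int_0^\infty\det(I+2tK^{-1})^{-1/2}\,dt\le\int_0^\infty\min\{1,(2t)^{-2}E_4^{-1/2}\}\,dt=E_4^{-1/4}.$$

By the Schur complement formula, the principal minor of $K^{-1}$ on a four-element set $J$ is $1/V_J$. Here $V_J$ is the Gram determinant of the rows in $J$, projected orthogonally to all the other rows.

By Gram–Schmidt, $V_J$ is a product of four successive squared distances. Each is the distance from a row to a subspace spanned by rows already exposed. The codimensions are $p-m+4,\dots,p-m+1$, and each squared distance has conditional mean at most its codimension. Hence
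$$\mathbb EV_J\le\prod_{i=1}^4(p-m+i)\le(p-m+5/2)^4.$$
The arithmetic–harmonic mean inequality gives $E_4^{-1}\le\binom m4^{-2}\sum_JV_J$. Therefore $\mathbb EE_4^{-1}\le24(p-m+5/2)^4/(m-3)^4$. Jensen's inequality finishes the proof. ∎

### A.2. Proof of Theorem 3.1

**Reductions.** Write $Z=Z_{\mathcal S}$ and regard $h\ne0$ as a vector in $\mathbb R^{\tilde p}$. We have $\mathbf v=Z\theta_{\mathcal S}+\zeta$, with $\zeta\sim\mathcal N(0,s^2I)$ independent of $Z$.

The change of coordinates $r\mapsto\Lambda^Tr$ replaces $\Lambda$ by $I$ and does not increase $\|h\|$, so assume $\Lambda=I$. Since $\mathcal A=\theta_{\mathcal S}+\{r:Zr=\zeta\}$, we may also assume $\theta_{\mathcal S}=0$. All expectations below are under this parameter.

Let $D$ be the divergence to be bounded. Data processing gives $D\le\mathbb E\|Zh\|^2/(2s^2)\le\tilde n\gamma/2$. This proves the theorem when $\tilde n\le40(k+1)$, so assume $\tilde n>40(k+1)$.

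**Step 1: the density of the solution set.** Let $B$ consist of the first $\tilde n$ columns of $Z$, and write
$$Z=BR,\qquad R=[I,\ C],\qquad \mathbf v=B\bar v.$$
The pair $(C,\bar v)$ and the set $\mathcal A=\{r:Rr=\bar v\}$ determine each other. The volume element is $dZ\,d\mathbf v=|\det B|^{k+1}\,dB\,dC\,d\bar v$.

Let $F$ be the joint density of $(Z,\zeta)$. Then $(C,\bar v)$ has density
$$q(C,\bar v)=\int F(BR,B\bar v)\,|\det B|^{k+1}\,dB.\tag{A.1}$$
This is positive and even in $\bar v$. For almost every $C$ it is finite for all $\bar v$, because the noise density is bounded and $\mathbb E|\det B|<\infty$.

Under the parameter $h$, the density is $q(C,\bar v-Rh)$. By evenness, $h$ and $-h$ give the same divergence. Therefore
$$2D=\mathbb E\log\frac{q(C,\bar v)^2}{q(C,\bar v+Rh)\,q(C,\bar v-Rh)}.\tag{A.2}$$

**Step 2: two opposite deformations.** Let $u=R^+\bar v=Z^+\zeta$, and define
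$$a=\frac{u}{\|u\|^2+\|h\|^2},\qquad \delta=\frac{\|h\|^2}{\|u\|^2+\|h\|^2},\qquad \mu=a^Th .$$
These depend only on $(C,\bar v)$. They satisfy
$$a^Tu=1-\delta,\qquad \|a\|^2\le\|u\|^{-2},\qquad \mu^2\le\delta(1-\delta)\le\tfrac14,\qquad \mu^2+\delta^2\le\delta\le\frac{\|h\|^2}{\|u\|^2}.\tag{A.3}$$

Since $a$ lies in the row space of $R$, write $a=R^Tc$. Then $c^TRh=\mu$ and $c^T\bar v=1-\delta$.

In the integral (A.1) for $q(C,\bar v\pm Rh)$, substitute $B(I\mp Rhc^T)$ for $B$. The matrix $I\mp Rhc^T$ does not depend on $B$ and has determinant $1\mp\mu>0$. The measure $|\det B|^{k+1}dB$ is therefore multiplied by $(1\mp\mu)^{\tilde n+k+1}$. The arguments of $F$ become
$$Z_\pm=Z\mp Zh\,a^T,\qquad \zeta_\pm=\zeta-\mu Zh\pm\delta Zh .$$
It follows that
$$\frac{q(C,\bar v\pm Rh)}{q(C,\bar v)}=(1\mp\mu)^{\tilde p+1}\,\mathbb E\left[\frac{F(Z_\pm,\zeta_\pm)}{F(Z,\zeta)}\,\middle|\,C,\bar v\right].\tag{A.4}$$

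Apply (2.1) to each row and expand the Gaussian exponent. This gives
$$F(Z_+,\zeta_+)F(Z_-,\zeta_-)\ge e^{-\Delta}F(Z,\zeta)^2,$$
where
$$\Delta=L\|a\|^2\|Zh\|^2+\frac{(\mu^2+\delta^2)\|Zh\|^2-2\mu\,\zeta^TZh}{s^2}.$$
The variable $\Delta$ is integrable because $a,\mu,\delta$ are bounded.

By Cauchy–Schwarz, the product of the two conditional expectations in (A.4) is at least $(\mathbb E[e^{-\Delta/2}\mid C,\bar v])^2$. By Jensen, this is at least $\exp(-\mathbb E[\Delta\mid C,\bar v])$. Also $-\log(1-\mu^2)\le\frac43\mu^2$. Hence (A.2) yields
$$2D\le\mathbb E\Delta+\tfrac43(\tilde p+1)\,\mathbb E\mu^2.\tag{A.5}$$

**Step 3: the expected cost.** Let $u_{-i}$ be the minimum-norm solution of $Zr=\zeta$ with equation $i$ removed. Then $\|u_{-i}\|\le\|u\|$, and $u_{-i}$ is independent of row $i$.

Put $\kappa=\mathbb E[s^2/\|u_{-1}\|^2]$. Lemma A.1 with $m=\tilde n-1$, together with $\tilde n\ge41$, gives
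$$\tilde n\kappa\le24^{1/4}\,(k+\tfrac72)\,\frac{\tilde n}{\tilde n-4}\le9(k+1).$$
By independence and (A.3),
$$\mathbb E\frac{\|Zh\|^2}{\|u\|^2}\le\sum_i\mathbb E(z_i^Th)^2\;\mathbb E\|u_{-i}\|^{-2}\le\tilde n\gamma\kappa,\qquad \mathbb E\mu^2\le\gamma\kappa .$$
Since $\mathbb E(\zeta^TZh)^2\le s^2\tilde n\|h\|^2$, Cauchy–Schwarz also gives $s^{-2}\,\mathbb E|\mu\,\zeta^TZh|\le\gamma\sqrt{\tilde n\kappa}$.

Insert these bounds in (A.5), using (A.3) and $\tilde p+1\le\frac{41}{40}\tilde n$:
$$2D\le(L+\gamma)\gamma\,\tilde n\kappa+2\gamma\sqrt{\tilde n\kappa}+\tfrac{41}{30}\gamma\,\tilde n\kappa\le(k+1)\gamma\,(9L+9\gamma+19).$$
As $L\ge1$, the theorem follows. ∎

### A.3. Proof of Theorem 3.2

We first bound the gain by a mutual information and count the reachable checkpoints.

**Lemma A.2.** $G(M)\le(2\omega^2/d)\,I(\theta;M)$.

*Proof.* Given $\mathcal D$, the law $\pi$ of $\beta$ is Gaussian with covariance $\preceq(\omega^2/d)I$. Suppose that the mean of another law $\pi'$ differs from that of $\pi$ by a vector $m$. The Donsker–Varadhan inequality with linear test functions gives
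$$\operatorname{KL}(\pi'\|\pi)\ge\sup_w\Big(w^Tm-\frac{\omega^2}{2d}\|w\|^2\Big)=\frac{d\|m\|^2}{2\omega^2}.$$
Take $\pi'$ to be the law of $\beta$ given $(\mathcal D,M)$. Then $\mathbb E\|m\|^2=G(M)$, so $G(M)\le(2\omega^2/d)\,I(\beta;M\mid\mathcal D)$. The Markov chain $\mathcal D-\beta-\theta-M$ gives $I(\beta;M\mid\mathcal D)\le I(\beta;M)\le I(\theta;M)$. ∎

**Lemma A.3.** Almost surely, the points of $\mathcal A$ have exactly $N$ distinct checkpoints.

*Proof.* Two properties hold almost surely.

* Any $k$ coordinates form an affine coordinate system on $\mathcal A$, because any $\tilde n$ columns of $Z_{\mathcal S}$ are independent.
* No point of $\mathcal A$ has $k+1$ coordinates at thresholds. Otherwise $\mathbf v$ would lie in one of finitely many affine hyperplanes determined by $Z_{\mathcal S}$.

The thresholds define $\tilde p$ families of $T$ parallel hyperplanes in $\mathcal A$. Let $N(j,k)$ count the open regions cut by $j$ such families. Each hyperplane of a new family adds as many regions as the earlier families cut within it. That restricted arrangement has the same two properties, with $k-1$ in place of $k$. Thus, by induction,
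$$N(j,k)=N(j-1,k)+T\,N(j-1,k-1),\qquad N(0,k)=N(j,0)=1,$$
which gives $N(\tilde p,k)=N$.

Distinct regions have distinct checkpoints. A boundary point has at most $k$ coordinates at thresholds. Increasing those slightly moves it into a region without changing its checkpoint. ∎

Now let $q_\theta$ be the density of $(C,\bar v)$ under the full parameter $\theta\in\mathbb R^d$. It is given by (A.1) at $\bar v-R\theta_{\mathcal S}$, using the density of $z_{\mathcal S}$ and the noise variance $s^2=\sigma_\xi^2+\|\theta_{\mathcal S^c}\|^2$.

The Gaussian factor in the integrand is bounded. Its gradient in $\theta$ is bounded by a constant times $1+\|Z_{\mathcal S}\|$. Hadamard's inequality and Cauchy–Schwarz give $\mathbb E[|\det B|(1+\|Z_{\mathcal S}\|)]<\infty$. So, for almost every $(C,\bar v)$, the function $\theta\mapsto q_\theta$ is positive, bounded and continuously differentiable with bounded gradient.

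Let $J(\theta)=\int\nabla q_\theta\nabla q_\theta^T/q_\theta$ be the Fisher information. Apply Fatou's lemma to the nonnegative integrand $q_{\theta+th}\log(q_{\theta+th}/q_\theta)-q_{\theta+th}+q_\theta$, divided by $t^2$. This gives
$$h^TJ(\theta)h\le\liminf_{t\to0}\,2t^{-2}\operatorname{KL}(P_{\theta+th}\|P_\theta).$$

For $j\in\mathcal S$, Theorem 3.1 now gives $J_{jj}\le40L(k+1)/\sigma_\xi^2$.

For $j\notin\mathcal S$, changing $\theta_j$ changes only the variance $s^2$ of $\tilde n$ independent Gaussian noises. Data processing and the Gaussian divergence formula give $J_{jj}\le2\tilde n\theta_j^2/s^4$. Since $s^4\ge4\sigma_\xi^2\|\theta_{\mathcal S^c}\|^2$, these entries sum to at most $\tilde n/(2\sigma_\xi^2)$. Therefore
$$\operatorname{Tr}J(\theta)\le41L\tilde p(k+1)/\sigma_\xi^2 .$$

The Gaussian logarithmic Sobolev inequality [7] states that
$$\mathbb E\Big[g\log\frac{g}{\mathbb Eg}\Big]\le\frac{\tau^2}{2}\,\mathbb E\frac{\|\nabla g\|^2}{g}$$
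for bounded positive $C^1$ functions $g$ of a Gaussian vector with covariance $\preceq\tau^2I$. Apply it to $g(\theta)=q_\theta(C,\bar v)$ and integrate over $(C,\bar v)$:
$$I(\theta;\mathcal A)\le\frac{\tau^2}{2}\,\mathbb E\operatorname{Tr}J(\theta)\le\frac{41}{2}L\rho(k+1).$$

Part 1 follows from Lemma A.2, since a set-based method can be simulated from $\mathcal A$. For part 2, Lemma A.3 shows that $M$ takes at most $N$ values given $\mathcal A$. Hence $I(\theta;M)\le I(\theta;\mathcal A)+\log N$, and Lemma A.2 applies again. ∎

## Appendix B. Proofs for Section 4

### B.1. A Linear Correction to Ridge Regression

**Lemma B.1.** If $\phi\in\mathbb R^d$ is a function of $M$ and $0<\mathbb E\|\phi\|^2<\infty$, then
$$G(M)\ge\chi^2\,\frac{(\mathbb E[\beta^T\phi])^2}{\mathbb E\|\phi\|^2}.$$

*Proof.* The posterior covariance of $\beta$ given $\mathcal D$ is $(\omega^2/d)\,\lambda(X^TX+\lambda I)^{-1}$. By rotation invariance, $\mathbb E[\lambda(X^TX+\lambda I)^{-1}]=\chi I$. Hence $\mathbb E[\beta-\hat\beta_{\rm ridge}\mid\beta]=\chi\beta$.

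Given $\beta$, the vector $\phi$ is independent of $\mathcal D$. So $\hat\beta_{\rm ridge}+t\phi$ reduces the error by $2t\chi\,\mathbb E[\beta^T\phi]-t^2\,\mathbb E\|\phi\|^2$. Optimize over $t$. ∎

Taking $\phi=\nu$ proves (2.2). The formula for $\chi$ gives $\chi\ge\lambda/(n+\lambda)$ by Jensen's inequality, and $\chi\ge1-n/d$ by counting zero eigenvalues.

Next let $H=I$, with standard Gaussian or $\pm1$ features in $\mathcal S$. For $g=Z_{\mathcal S}^T\mathbf v$, padded with zeros, direct calculation gives
$$\mathbb E[\nu^Tg]=\mathbb E[\beta^Tg]=\frac{\tilde n\tilde p\,\omega^2}{d},\qquad \mathbb E\|g\|^2\le\tilde n\tilde p\big((\tilde n+d+1)\tau^2+\sigma_\xi^2\big).$$
By Cauchy–Schwarz,
$$\alpha\ge\frac{\tilde n\tilde p\,\omega^2}{d^2\big((\tilde n+d+1)\tau^2+\sigma_\xi^2\big)},$$
which is bounded away from zero in the proportional regime.

Finally, in the reference model, let $\phi$ be the least squares estimate on $\lfloor\tilde n/2\rfloor$ features. It is unbiased on those coordinates, so $\mathbb E[\beta^T\phi]=\lfloor\tilde n/2\rfloor\omega^2/d$. The standard risk formula [2] gives $\mathbb E\|\phi\|^2=O(1)$. By Lemma B.1, its gain is of order one.

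### B.2. Proof of Proposition 4.1

Write $Z=Z_{\mathcal S}$ and $\hat\theta=Z^+\mathbf v$. Let $\phi=\hat\theta/\|\hat\theta\|$, padded with zeros. Here $\theta\sim\mathcal N(0,\tau^2I)$ with $\tau^2\asymp1/d$, and $\mathbb E[\beta\mid\theta]=\frac{\omega^2}{d\tau^2}\theta$.

Given $Z$ and $\theta_{\mathcal S^c}$, we have $\mathbf v\sim\mathcal N(0,K)$ with $K=\tau^2ZZ^T+s^2I$. Conditioning also on $\mathbf v$, the mean of $\theta_{\mathcal S}$ is $\tau^2Z^TK^{-1}\mathbf v$. Since $Z\hat\theta=\mathbf v$,
$$\mathbb E[\beta^T\phi]=\frac{\omega^2}{d}\,\mathbb E\frac{Q}{\|\hat\theta\|},\qquad Q=\mathbf v^TK^{-1}\mathbf v .$$
The variable $Q$ is chi-squared with $\tilde n$ degrees of freedom.

With $\zeta=\mathbf v-Z\theta_{\mathcal S}$, we have $\|\hat\theta\|\le\|\theta\|+\|Z^+\zeta\|$. The standard inverse Wishart identity gives $\|Z^+\zeta\|^2=\|\zeta\|^2/W$, where $W$ is chi-squared with $k+1$ degrees of freedom.

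For suitable constants $c_0,C_0>0$, each of the events
$$Q\ge c_0\tilde n,\qquad W\ge c_0(k+1),\qquad \|\theta\|^2\le C_0,\qquad \|\zeta\|^2\le C_0d$$
fails with probability at most $1/8$. On their intersection, $Q/\|\hat\theta\|\gtrsim\sqrt{d(k+1)}$. Since $Q\ge0$ always, $\mathbb E[\beta^T\phi]\gtrsim\sqrt{(k+1)/d}$. Apply Lemma B.1. ∎

### B.3. Proofs of Theorem 4.2 and Corollary 4.3

Before seeing any data, assign an independent codeword $\phi(m)\sim\mathcal N(0,I_d)$ to each $m\in\{0,\dots,T\}^{\tilde p}$.

The source examines the $N$ checkpoints reachable from $\mathcal A$ and selects the checkpoint $M$ that maximizes $\phi(M)^T\nu/\|\nu\|$. If $\nu=0$, it uses a fixed unit vector instead. It then outputs a point of $\mathcal A$ with checkpoint $M$. For measurability, take the first such point in an enumeration of those whose first $k$ coordinates are rational.

Given the source sample, the selection depends only on the components of the codewords in one direction. The maximum of independent standard Gaussians has variance at most one, by the Gaussian Poincaré inequality. Averaging also over the codewords, we get
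$$\mathbb E[\beta^T\phi(M)]=m_N\,\mathbb E\|\nu\|,\qquad \mathbb E\|\phi(M)\|^2\le d+m_N^2 .$$
By Hölder's inequality and $\mathbb E\|\nu\|^4\le\mathbb E\|\beta\|^4=\omega^4(1+2/d)$,
$$(\mathbb E\|\nu\|)^2\ge\frac{(\mathbb E\|\nu\|^2)^3}{\mathbb E\|\nu\|^4}\ge\frac{\alpha^3\omega^2}{1+2/d}.$$
The calculation in Lemma B.1 gives a constant $t$ for which $\hat\beta_{\rm ridge}+t\phi(M)$ achieves the claimed gain on average over the codewords. Some fixed choice of codewords does at least as well. This proves Theorem 4.2.

For the corollary, $\tilde p/k\ge2$ and $\tilde p\asymp d$. Hence (3.1) gives
$$\log N\asymp k(b+\log(d/k))\gtrsim k+1.$$
Also $m_N^2\asymp\log N$ for $N\ge2$, and $G_b\le\omega^2$. Theorems 3.2 and 4.2 now give the stated order.

For the coefficient $2$, take the reference model with $\sigma_\eta=0$, $\tilde p=d$, $n=o(d)$, $k\ge1$ and $\log N=o(d)$. Then $k=o(d)$, $\log N/(k+1)\to\infty$, $m_N^2\sim2\log N$ and $\chi\to1$. By the Marchenko–Pastur theorem,
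$$\alpha\to\alpha_\infty=\int\frac{\omega^2t}{\omega^2t+\sigma_\xi^2}\,d\mathrm{MP}_1(t),$$
where $\mathrm{MP}_1$ is the Marchenko–Pastur law of ratio one. The two theorems give
$$\alpha_\infty^3\le\liminf\frac{d\,G_b}{2\omega^2\log N}\le\limsup\frac{d\,G_b}{2\omega^2\log N}\le1 .$$
Since $\mathrm{MP}_1$ has no atom at zero, $\alpha_\infty$ is arbitrarily close to one for a small fixed $\sigma_\xi$. For each such $\sigma_\xi$, the term proportional to $k+1$ in Theorem 3.2 is negligible compared with $\log N$. ∎

## Appendix C. Proof of Theorem 5.1

We use the following result of Kahn, Komlós and Szemerédi [11], which extends a theorem of Odlyzko [17].

> There is a constant $k_0$ such that, uniformly in $m\le p-k_0$, the following holds with probability $1-o(1)$ as $p\to\infty$. A collection of $m$ independent uniform vectors in $\{\pm1\}^p$ is linearly independent, and its span contains no sign vectors other than those vectors and their negatives.

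Let $\mathcal E$ be this event for the rows of $Z_{\mathcal S}$, and let $V$ be their span. Given $Z_{\mathcal S}$, the vector $\mathbf v$ has a density, so $\hat\theta=Z_{\mathcal S}^+\mathbf v$ has a density on $V$.

Only finitely many subspaces are spanned by sign vectors. Each one that does not contain $V$ meets $V$ in a null set. Almost surely, therefore, $V$ is the intersection of all such subspaces that contain $\hat\theta$. Thus $\hat\theta$ determines $V$.

It also determines whether $\mathcal E$ holds, because $\mathcal E$ says that $V$ has dimension $\tilde n$ and contains exactly $2\tilde n$ sign vectors. On $\mathcal E$, these vectors are $\pm z_1,\dots,\pm z_{\tilde n}$, and $v_i=z_i^T\hat\theta$. We recover the pairs $(z_i,v_i)$ up to their order and one sign per pair. Neither ambiguity changes the likelihood.

Hence $\mathbf 1_{\mathcal E}\,\mathbb E[\beta\mid\mathcal D,Z_{\mathcal S},\mathbf v]$ is a function of $(\mathcal D,\hat\theta)$. Its error exceeds that of the full posterior mean by at most $\mathbb E[\mathbf 1_{\mathcal E^c}\|\beta\|^2]=\omega^2\,\mathbb P(\mathcal E^c)=o(1)\,\omega^2$. ∎

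## References

1. E. Aras, K.-Y. Lee, A. Pananjady and T. A. Courtade. A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. ISIT, 2019.
2. M. Belkin, D. Hsu and J. Xu. Two models of double descent for weak features. *SIAM J. Math. Data Sci.* 2, 2020.
3. D. Boharon and Y. Dar. Transfer learning of linear regression with multiple pretrained models: Benefiting from more pretrained models via overparameterization debiasing. arXiv:2602.16531.
4. Y. Dar and R. G. Baraniuk. Double double descent: On generalization errors in transfer learning between linear regression tasks. arXiv:2006.07002.
5. Y. Dar, D. LeJeune and R. G. Baraniuk. The common intuition to transfer learning can win or lose: Case studies for linear regression. arXiv:2103.05621.
6. N. Ghosh and M. Belkin. A universal trade-off between the model size, test loss, and training loss of linear predictors. arXiv:2207.11621.
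7. L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.* 97, 1975.
8. S. Gunasekar, J. Lee, D. Soudry and N. Srebro. Characterizing implicit bias in terms of optimization geometry. ICML, 2018.
9. T. Hastie, A. Montanari, S. Rosset and R. J. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. arXiv:1903.08560.
10. D. Holzmüller. On the universality of the double descent peak in ridgeless regression. ICLR, 2021.
11. J. Kahn, J. Komlós and E. Szemerédi. On the probability that a random ±1-matrix is singular. *J. Amer. Math. Soc.* 8, 1995.
12. A. V. Kuznetsov and B. S. Tsybakov. Coding in a memory with defective cells. *Probl. Peredachi Inf.* 10, 1974.
13. S. Li, T. T. Cai and H. Li. Transfer learning for high-dimensional linear regression: Prediction, estimation, and minimax optimality. arXiv:2006.10593.
14. S. M. Mousavi Kalan, Z. Fabian, A. S. Avestimehr and M. Soltanolkotabi. Minimax lower bounds for transfer learning with linear and one-hidden layer neural networks. arXiv:2006.10581.
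15. V. Muthukumar, K. Vodrahalli, V. Subramanian and A. Sahai. Harmless interpolation of noisy data in regression. arXiv:1903.09139.
16. V. Ngampruetikorn and D. J. Schwab. Information bottleneck theory of high-dimensional regression: Relevancy, efficiency and optimality. arXiv:2208.03848.
17. A. M. Odlyzko. On subspaces spanned by random selections of ±1 vectors. *J. Combin. Theory Ser. A* 47, 1988.
18. C.-E. Pfister. On the symmetry of the Gibbs states in two dimensional lattice systems. *Comm. Math. Phys.* 79, 1981.
19. R. Saha, M. Pilanci and A. J. Goldsmith. Minimax optimal quantization of linear models: Information-theoretic limits and efficient algorithms. arXiv:2202.11277.
20. C. Song, T. Ristenpart and V. Shmatikov. Machine learning models that remember too much. ACM CCS, 2017.
21. Y. Zhu and Y. Lu. High-dimensional interpolators can be fragile: Heavy tails and high-dimensional large deviations. arXiv:2607.09547.
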